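# A Parameter Counting Bound on the Individually Conditional Individual Mutual Information of Noiseless Polynomial Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Tian and Liu motivated the individually conditional individual mutual information (ICIMI) by one example. For the mean of $n$ Gaussian samples, the conditional mutual information (CMI) is maximal, yet the $n$ ICIMI terms have a bounded sum. We show that this is a general phenomenon. Suppose a learner sees Gaussian data through the exact values of $d$ polynomials of degree at most $D$. Then its ICIMI terms sum to $O(dD^3\ln(edD))$, whatever the sample size, the data dimension and the coefficients. For fixed degree, it therefore generalizes at the rate $\sqrt{d\ln(ed)/n}$ under every bounded measurable loss. The dependence on $d$ is optimal up to the logarithm, and a polynomial dependence on $D$ is necessary. The bound follows from a formula for the information about any subset of the samples, which rests on a dimension-free estimate of the entropy of a polynomial map.

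## I. Introduction

A learner with $d$ parameters is commonly expected to generalize once it has many more than $d$ samples. The classical justification bounds a VC dimension, and needs the loss to be algebraically simple [11]. Information theoretic bounds apply to all bounded losses at once, but they have difficulty with real parameters, since one exact real number can encode a whole training set.

The mutual information (MI) bound [2] is infinite for a deterministic learner with a continuous output. The individual mutual information (IMI) bound [3], the CMI bound [4] and the conditional individual mutual information (CIMI) bound [5] all refine it. Zhou, Tian and Liu [1] observed that the last two still fail for the Gaussian sample mean. They repaired this by conditioning on a single pair of samples, which gives the ICIMI bound; see also [6]. Their evaluation uses the explicit law of the sample mean, so it does not tell us whether the repair works for other learners.

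In this work we ask whether ICIMI counts the real parameters of a noiseless learner. For learners that use polynomial statistics of Gaussian data, we show that it does. No symmetry, convexity, stability or nondegeneracy is assumed, and no noise or rounding is applied to the output. We also determine how much conditioning must be removed: hiding $d$ suitable pairs, one per parameter, lowers the conditional information from $n\ln2$ to at most $\frac d2\ln n+O_{d,D}(1)$. Hiding $d-1$ pairs may leave it maximal. The main step is an entropy lemma whose error term does not depend on the number of variables.

## II. Preliminary

The samples $Z_1,\dots,Z_n\in\mathbb R^m$ are i.i.d. with law $\xi$, and $Z_T=(Z_i)_{i\in T}$ for $T\subseteq[n]$. A learner is a kernel $P_{W|Z_{[n]}}$. For a measurable loss $\ell$ and a fresh sample $Z\sim\xi$, let
$$\mathrm{gen}(\xi,P_{W|Z_{[n]}})=\mathbb E\Big[\ell(W,Z)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big].$$

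Let $d,D\ge1$. A **$(d,D)$-learner** first computes $V=F(Z_{[n]})$, where $F:\mathbb R^{nm}\to\mathbb R^d$ has polynomial components of total degree at most $D$. It then obtains $W$ from $V$ through an arbitrary kernel. The choice $W=V$ is allowed.

Unless stated otherwise, $\xi$ is Gaussian. An injective affine change of variables preserves degrees and information, so we take $\xi=N(0,I_m)$. Information is in nats, $h$ is differential entropy, and $\nabla F$ is the Jacobian matrix. The letter $C$ denotes a universal constant that may change between occurrences. Throughout,
$$\kappa=dD^3\ln(edD).$$

## III. Review of Related Results

### A. Conditional mutual information based bounds

In the construction of [4], $Z^\pm_{[n]}$ is a $2\times n$ table of i.i.d. samples. Independent uniform signs $R_i$ select the training samples $Z_i=Z_i^{R_i}$. The CMI is $I(W;R_{[n]}|Z^\pm_{[n]})$, the CIMI terms are $I(W;R_i|Z^\pm_{[n]})$, and the ICIMI terms are
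$$c_i=I(W;R_i|Z_i^\pm).$$

**Theorem 1 (ICIMI bound [1], [6]).** *If $\ell\in[0,1]$, then*
$$|\mathrm{gen}(\xi,P_{W|Z_{[n]}})|\le\frac1n\sum_{i=1}^n\sqrt{2c_i}.$$

Since $R_i$ is binary, Lemma 3 of [1] gives
$$c_i\le\min\{\ln2,\ I(W;Z_i)\}.\tag{1}$$

### B. Deterministic learners and polynomial maps

For deterministic learners, these quantities have been evaluated on explicit examples, such as Gaussian and Bernoulli means [1], [3], [7]. More general results perturb or quantize the output [8], [9], which requires regularity of the loss. Another approach measures the information in the predictions [10], which ties the bound to a hypothesis class. We know of no earlier bound for exact outputs that is uniform over polynomial learners.

Polynomial maps $F$ of a Gaussian vector have also been studied in probability. Such a map has a density exactly when $\mathbb E\det(\nabla F\nabla F^\top)>0$ [12], and a lower bound on this quantity gives smoothness of the density [13]. We need the converse direction, that a small determinant forces a small entropy. Quantitative Sard theorems [14] are of this kind. However, their constants grow at least exponentially with the number of variables, which would cost order $n$ nats here and leave a trivial bound.

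### C. Three classical tools

Besides Sard's theorem and the area formula, we use the following facts.

**Anticoncentration [16].** There is a universal $C_0\ge1$ such that every nonzero polynomial $P$ of degree at most $q$ in a standard Gaussian vector satisfies
$$\Pr(|P|\le t\|P\|_2)\le C_0\,q\,t^{1/q},\qquad t>0.\tag{2}$$
Integrating this tail gives
$$\mathbb E\ln|P|\ge\ln\|P\|_2-q\ln(eC_0q).\tag{3}$$

**Hypercontractivity [17, Ch. 11].** If $Y,Y'$ are $\rho$-correlated standard Gaussian vectors and $\phi\ge0$, then $\mathbb E[\phi(Y)\phi(Y')]\le\|\phi\|_{1+|\rho|}^2$. If moreover $\Pr(\phi(Y)>0)\le e^{-k}$, Hölder's inequality gives
$$\mathbb E[\phi(Y)\phi(Y')]\le e^{-k(1-|\rho|)/2}\,\|\phi\|_2^2.\tag{4}$$

**Bézout's inequality [18].** The common complex zero set of polynomials of degrees at most $e_1,\dots,e_j$, each $e_i\ge1$, has at most $\prod e_i$ irreducible components. In particular, a square real system has at most $\prod e_i$ nondegenerate solutions, that is, solutions with invertible Jacobian.

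## IV. New Result

### A. A motivating example

Take $m=1$ and $W=\frac1n\sum_iZ_i$. As shown in [1], the CMI is $n\ln2$, while $c_i=O(1/n)$. The first property is shared by every polynomial statistic that uses all the data.

**Proposition 1.** *Let $W=F(Z_{[n]})$, where the polynomial map $F$ depends on each of the $n$ samples. Then $I(W;Z_{[n]})=\infty$, the CMI is $n\ln2$, and every CIMI term is $\ln2$.*

*Proof.* The output is a function of the data and has no atoms, so the MI is infinite. For two different sign vectors, the difference of the two values of $F$ is a nonzero polynomial map in the table entries. Hence the $2^n$ values are almost surely distinct, and $W$ together with the table determines $R_{[n]}$. ∎

The IMI bound can fail as well: it is infinite for $W=(Z_1,\frac1n\sum_iZ_i)$. Of the five bounds compared in [1], only ICIMI can therefore be small for every $(d,D)$-learner.

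### B. An entropy lemma

For a polynomial map $F:\mathbb R^N\to\mathbb R^d$ and $X\sim N(0,I_N)$, define
$$J(F)=\Big(\mathbb E\det\big(\nabla F(X)\nabla F(X)^\top\big)\Big)^{1/2}.$$

**Lemma 1 (The entropy lemma).** *If $F$ has degree at most $D$ and $J(F)>0$, then $F(X)$ has a density and*
$$\big|h(F(X))-\ln J(F)\big|\le C\kappa .$$

The upper bound on $h$ is the difficult part, and the covariance matrix does not provide it. For example, $F(x)=(x_1,\,x_1^2+\epsilon x_2)$ has a well-conditioned covariance, although $J(F)=\epsilon$ and $h=\ln(2\pi e\epsilon)$. In general $F(X)$ may lie close to a curved hypersurface of high degree. The proof is given in Section IV-G.

### C. The parameter counting bound

We first determine the information about every subset of the samples, up to an error independent of $n$.

**Theorem 2 (Information formula).** *Let $V=F(Z_{[n]})$, where $F$ has $d$ components of degree at most $D$. There is a random set $S\subseteq[n]$ with $|S|\le d$, whose law depends only on $F$, such that for every $T\subseteq[n]$,*
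$$\Big|\,I(V;Z_T)-\frac12\ln\frac1{\Pr(S\cap T=\emptyset)}\Big|\le C\kappa.\tag{5}$$
*When the probability is zero, this means that $I(V;Z_T)=\infty$.*

*Proof.* Suppose first that $J(F)>0$. Choose a set of $d$ columns of $\nabla F$ with probability proportional to the expected square of their determinant. Let $S$ be the set of samples to which these columns belong. Write $\nabla_{T^c}F$ for the columns belonging to samples outside $T$, and put
$$P(z)=\mathbb E\big[\det(\nabla_{T^c}F\,\nabla_{T^c}F^\top)\,\big|\,Z_T=z\big].$$
By the Cauchy–Binet formula,
$$\mathbb EP(Z_T)=J(F)^2\Pr(S\cap T=\emptyset).\tag{6}$$

If (6) is zero, then $\nabla_{T^c}F$ has rank less than $d$ everywhere. By Sard's theorem, $V$ given $Z_T$ lies in a Lebesgue null set. Since $V$ has a density, the information is infinite.

Otherwise $P$ is a nonzero, nonnegative polynomial of degree at most $2dD$. Applying Lemma 1 to $F$, and to $F$ with $Z_T$ fixed, gives
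$$|h(V)-\ln J(F)|\le C\kappa,\qquad \big|h(V|Z_T)-\tfrac12\mathbb E\ln P(Z_T)\big|\le C\kappa.$$
Jensen's inequality, (3) and $\|P\|_2\ge\mathbb EP$ give $0\le\ln\mathbb EP-\mathbb E\ln P\le C\kappa$. Subtracting the two entropies and using (6) proves (5).

Now suppose that the maximal rank of $\nabla F$ is $d'<d$. If $d'=0$, take $S=\emptyset$. Otherwise let $F'$ consist of $d'$ components whose Jacobian attains this rank, and let $V'=F'(Z_{[n]})$.

Near a complex point where $\nabla F'$ has rank $d'$, its rows span those of $\nabla F$. So $F$ is locally constant on the fiber of $F'$ through that point, and hence constant on the irreducible component containing it. The data form such a point almost surely, and each fiber has at most $D^{d'}$ components. Thus $H(V|V')\le d\ln D$, and
$$I(V';Z_T)\le I(V;Z_T)\le I(V';Z_T)+d\ln D.$$
The first case, applied to $F'$, completes the proof. ∎

**Theorem 3 (Parameter counting bound).** *Every $(d,D)$-learner satisfies*
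$$\sum_{i=1}^nI(W;R_i|Z_i^\pm)\le C\,dD^3\ln(edD).\tag{7}$$
*Consequently, for every measurable loss $\ell\in[0,1]$,*
$$|\mathrm{gen}(\xi,P_{W|Z_{[n]}})|\le C\sqrt{\frac{dD^3\ln(edD)}{n}}.\tag{8}$$

The loss may be discontinuous in $w$, and the loss class may have infinite VC dimension. Both the loss and the post-processing may read every digit of $V$.

*Proof.* Write $c(T)=\sum_{i\in T}c_i$ and $c=c([n])$. Draw a uniformly random subset $T$ of $[n]$, independently of $S$. Given $S$, it avoids $S$ with probability at least $2^{-d}$, and it is then a uniform subset of $[n]\setminus S$. By symmetry under complementation in $[n]\setminus S$, with conditional probability at least $1/2$ we have
$$c(T)\ge\tfrac12c([n]\setminus S)\ge\tfrac12(c-d\ln2).$$
Hence some fixed $T$ satisfies both $c(T)\ge\frac12(c-d\ln2)$ and $\Pr(S\cap T=\emptyset)\ge2^{-d-1}$. For this $T$,
$$\tfrac12(c-d\ln2)\le\sum_{i\in T}I(W;Z_i)\le I(V;Z_T)\le\tfrac{d+1}2\ln2+C\kappa.$$
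The first inequality uses (1), the second uses independence of the samples and data processing, and the third is (5). This proves (7). Theorem 1 and the Cauchy–Schwarz inequality give (8). ∎

ICIMI removes $n-1$ pairs from the conditioning. At the cost of a logarithm, it is enough to remove $d$.

**Corollary 1.** *For every $(d,D)$-learner with $n\ge d$, there is a set $T$ of $n-d$ indices such that*
$$I(W;R_T|Z_T^\pm)\le I(W;Z_T)\le\frac d2\ln\frac{en}{d}+C\kappa.\tag{9}$$

*Proof.* The first inequality follows from $I(W;R_T,Z_T^\pm)=I(W;Z_T)$. Some $d$-element set contains $S$ with probability at least $\binom nd^{-1}\ge(en/d)^{-d}$. Let $T$ be its complement and apply (5). ∎

### D. Applications and other data distributions

Theorem 3 also holds when $F$ depends on randomness independent of the data, because conditioning on that randomness cannot decrease $c_i$. Table I lists some learners that it covers.

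**Table I.** Some $(d,D)$-learners.

| Learner | $d$ | $D$ |
|---|---|---|
| Any function of the sample mean and covariance (least squares, lasso, PCA) | $m(m+3)/2$ | $2$ |
| $t$ gradient steps for least squares with $p$ features, with data-independent initialization, step sizes and minibatches | $p$ | $2t$ |
| Any function of the empirical risk of a polynomial training loss, of degree $a$ in $w\in\mathbb R^p$ and degree $b$ in $z$ | $\binom{p+a}{a}$ | $b$ |
| Any function of $p$ U-statistics with polynomial kernels of degree $b$ | $p$ | $b$ |

The bound extends to any bounded distribution observed in Gaussian noise. Let $\Phi$ be the standard normal distribution function.

**Corollary 2.** *Let $Z_i=B_i+\sigma X_i$, where the $X_i$ are independent standard Gaussian vectors. Let the $B_i$ be i.i.d., independent of the $X_i$, and supported in a set of diameter $\sigma\Delta$. Then every $(d,D)$-learner satisfies $\sum_ic_i\le C\kappa/\Phi(-\Delta/2)$.*

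The proof is in the appendix. Some assumption on $\xi$ is needed. If $\xi$ is uniform on $\{(n+1)^j:1\le j\le L\}$, the sample mean determines the multiset of samples, and $c_i\to\ln2$ as $L\to\infty$.

### E. Comparison with lower bounds

The following proposition, proved in the appendix, shows how far these results could be improved.

**Proposition 2.** *The following hold for standard Gaussian data.*

1. *For all $d,k\ge1$ and $n\ge dk$, some $(d,D)$-learner with $D\le Ck^2\sqrt{\ln(2k)}$ has $\sum_ic_i\ge0.04\,dk$.*
2. *For $n>d$, some $(d,1)$-learner and binary loss have generalization error at least $C^{-1}\sqrt{d/n}$.*
3. *If $d$ divides $n$, some $(d,1)$-learner has $I(W;Z_T)\ge\frac d2\ln\frac nd$ whenever $|T|=n-d$.*
4. *Some $(d,1)$-learner has $I(W;R_T|Z_T^\pm)=|T|\ln2$ whenever $|T|>n-d$.*

For fixed $D$, the bounds (7) and (8) are thus optimal up to the logarithm of $d$. In (9), the number $d$ of hidden pairs is optimal, and so is the coefficient $d/2$ in the bound on $I(W;Z_T)$. Part 1 also shows that the exponent of $D$ in (7) is at least $1/2$. This contrasts with the logarithmic dependence on the degree in VC bounds [11].

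### F. Revisiting the example

For the sample mean, $S$ is one uniformly chosen index, and (5) holds with no error:
$$I(W;Z_T)=\frac12\ln\frac{n}{n-|T|}.$$
The case $|T|=1$ is the computation of [3]. The case $|T|=n-1$ shows that hiding a single pair lowers the conditional information from $n\ln2$ to at most $\frac12\ln n$. The hidden sample acts as noise for the one output coordinate. By Theorem 2, $d$ hidden samples do the same for any $d$ polynomial coordinates, however close to dependent those coordinates are.

### G. Proof of the entropy lemma

We restrict $F$ to a random torus on which every point is a standard Gaussian vector. For a single angle, the idea of rotating Gaussians and counting zeros is due to Kane [15]. We use many angles. An entropy that is too large would allow the angles to be decoded from the output, and Bézout's inequality rules this out.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The algebraic half of the argument is the next lemma, proved in the appendix.

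**Lemma 2.** *Let $s=d+r$. Let the components of $G:\mathbb T^d\times\mathbb T^r\to\mathbb R^d$ be polynomials of total degree at most $2D$ in the sines and cosines of the $s$ angles. Let $M_G$ be the minor of $\nabla G$ formed by the first $d$ angles. Let $\Lambda>0$ be the largest absolute value of any $d\times d$ minor of $\nabla G$ on $\mathbb T^s$.*

*Let $L(v)\subseteq\mathbb T^r$, $v\in\mathbb R^d$, be a jointly measurable family of sets, each of normalized measure at most $\epsilon$. Then, for uniform $(U,\Theta)$ and every $\tau>0$,*
$$\Pr\big(\Theta\in L(G(U,\Theta)),\ |M_G(U,\Theta)|\ge\tau\Lambda\big)\le(24D^2)^d(12D)^r\,\frac\epsilon\tau.$$

*Proof of Lemma 1.* Write $q=dD$ and $J=J(F)$.

**Step 1: the density.** For $u\in\mathbb T^d$, put
$$a(u)=d^{-1/2}(\cos u_1,\sin u_1,\dots,\cos u_d,\sin u_d).$$
This unit vector and its $d$ partial derivatives are mutually orthogonal, and each derivative has squared norm $1/d$. Let $Y$ be an $N\times2d$ standard Gaussian matrix, and let $U$ be independent and uniform on $\mathbb T^d$. Then $V=F(Ya(U))$ has the law of $F(X)$.

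Let $M(u,y)$ be the Jacobian determinant of $u\mapsto F(ya(u))$. For fixed $u$, it is a polynomial of degree at most $q$ in $y$. The vectors $Ya(u)$ and $Y\partial_ja(u)$ are independent. Also, $\mathbb E\det(B\Xi)^2=d!\det(BB^\top)$ for a fixed $d\times N$ matrix $B$ and a standard Gaussian $N\times d$ matrix $\Xi$. Therefore
$$\omega^2:=\mathbb EM(u,Y)^2=\frac{d!}{d^d}J^2\in[e^{-d}J^2,\,J^2].\tag{10}$$
In particular, $M:=M(U,Y)\ne0$ almost surely. By the area formula, for almost every $y$ the conditional density of $V$ is
$$p(v|y)=(2\pi)^{-d}\sum_{u:\ F(ya(u))=v,\ M(u,y)\neq0}\frac1{|M(u,y)|}.\tag{11}$$
So $V$ has the density $p(v)=\mathbb Ep(v|Y)$.

**Step 2: the lower bound.** In terms of sines and cosines, each $u$ in (11) is a nondegenerate solution of $d$ equations of degree at most $D$ and $d$ circle equations. There are at most $(2D)^d$ such solutions, so the area formula gives
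$$\mathbb E\big[(2\pi)^d|M|\,p(V)\big]\le(2D)^d.$$
Jensen's inequality, (3) and (10) now yield
$$h(V)\ge\mathbb E\ln|M|-d\ln D\ge\ln J-Cq\ln(eq).$$

**Step 3: reduction of the upper bound.** Let $f(v,y)=p(v|y)/p(v)$, with $f=0$ where $p(v)\in\{0,\infty\}$. By (11), $p(V|Y)\ge(2\pi)^{-d}/|M|$. Since $\mathbb E\ln|M|\le\ln J$,
$$h(V)\le\ln J+d\ln(2\pi)+\mathbb E\ln f(V,Y).\tag{12}$$
Let $r_0=\lceil C_1q\ln(eq)\rceil$, where $C_1\ge1$ is a sufficiently large universal constant. We claim that for every integer $r\ge r_0$,
$$\Pr\big(\ln f(V,Y)>(96eD)^2r\big)\le6e^{-r/(4q)}.\tag{13}$$
Summing these tails gives $\mathbb E\ln f(V,Y)\le(96eD)^2(r_0+30q)\le C\kappa$. With (12), this proves the lemma.

To prove (13), fix $r\ge r_0$ and set
$$s=d+r,\qquad \eta=e^{-r/(4q)},\qquad\epsilon=(12eD)^{-r},\qquad k=(96eD)^2r.$$

**Step 4: further angles cannot be decoded.** For $\theta\in\mathbb T^r$, let
$$b(\theta)=r^{-1/2}(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_r,\sin\theta_r).$$
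Let $A=(A_1,\dots,A_{2r})$ be independent copies of $Y$, and define
$$Y_\theta=\sum_{l=1}^{2r}b_l(\theta)A_l,\qquad G(u,\theta)=F(Y_\theta\,a(u)).$$
Take $U,\Theta,A$ independent, with $\Theta$ uniform. Since $Y_\Theta$ is standard Gaussian and independent of $U$, we may assume that $Y=Y_\Theta$. Then $V=G(U,\Theta)$ and $M=M_G(U,\Theta)$. For almost every $A$, Lemma 2 applies to $G$. We next compare $|M|$ with its parameter $\Lambda$.

The point $Y_\theta a(u)$ is the image of $a(u)\otimes b(\theta)$ under a standard Gaussian matrix. This unit vector and its $s$ partial derivatives are mutually orthogonal. The derivatives have squared norm $1/d$ or $1/r\le1/d$. As in (10), every $d\times d$ minor of $\nabla G$ therefore has second moment at most $\omega^2$ at each fixed point of $\mathbb T^s$.

Each minor is a trigonometric polynomial of total degree at most $2q$, so it has at most $(2s+1)^{2q}$ frequencies. By the Cauchy–Schwarz inequality and Parseval's identity, its squared supremum is at most that number times its mean square on $\mathbb T^s$. There are at most $s^d$ minors, and $2s+1\le5r$. Hence
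$$\mathbb E\Lambda^2\le(5r)^{3q}\omega^2.$$
Apply Markov's inequality to $\Lambda^2$, and apply (2) to $M$ given $U$. With probability at least $1-2\eta$, we obtain $|M|\ge\tau\Lambda$, where
$$\tau=\Big(\frac{\eta}{C_0q}\Big)^{q}\eta^{1/2}(5r)^{-3q/2}.$$
Moreover,
$$\ln\frac{(24D^2)^d}{\tau\eta}\le4q+q\ln(C_0q)+\frac{3q}2\ln(5r)+\frac{5r}8\le r,$$
where the last inequality holds for all $r\ge r_0$ once $C_1$ is large enough. Now apply Lemma 2 for each $A$. Every measurable family $L(v,A)\subseteq\mathbb T^r$ of sets of measure at most $\epsilon$ satisfies
$$\Pr(\Theta\in L(V,A))\le2\eta+\eta\,(12eD)^r\epsilon=3\eta.\tag{14}$$

**Step 5: large information would decode them.** Let
$$g=f\,\mathbf 1\{f>e^k\},\qquad\beta=\Pr(f(V,Y)>e^k).$$
Write $\mathbb E_\theta$ for the average over $\mathbb T^r$, and define
$$\bar g(v,A)=\mathbb E_\theta\, g(v,Y_\theta),\qquad L(v,A)=\{\theta:g(v,Y_\theta)>\bar g(v,A)/\epsilon\}.$$
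By Markov's inequality, each $L(v,A)$ has measure at most $\epsilon$.

The law of $(V,\Theta,A)$ has density $f(v,Y_\theta)$ with respect to the product $Q$ of its three marginals. Thus $\mathbb E_Q\,g=\mathbb E_Q\,\bar g=\beta$, and by the Cauchy–Schwarz inequality,
$$\begin{aligned}\Pr\big(f(V,Y)>e^k,\ \Theta\notin L(V,A)\big)&=\mathbb E_Q\big[g\,\mathbf 1\{g\le\bar g/\epsilon\}\big]\\&\le\epsilon^{-1/2}\,\mathbb E_Q\sqrt{g\,\bar g}\\&\le\Big(\frac\beta\epsilon\,\mathbb E_Q\big(\mathbb E_\theta\sqrt g\,\big)^2\Big)^{1/2}.\end{aligned}\tag{15}$$

For every $v$ we have $\mathbb Ef(v,Y)\le1$, so $g(v,\cdot)$ vanishes outside a set of Gaussian measure at most $e^{-k}$. The matrices $Y_\theta$ and $Y_{\theta'}$ have correlation $\rho=\frac1r\sum_l\cos(\theta_l-\theta'_l)$. Expand the square in (15) and apply (4) with $\phi=\sqrt{g(v,\cdot)}$. This gives
$$\mathbb E_Q\big(\mathbb E_\theta\sqrt g\,\big)^2\le\beta\,\mathbb E_{\theta,\theta'}\,e^{-k(1-|\rho|)/2}.$$
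The law of $\rho$ is symmetric, and $(1-\cos t)/2\ge t^2/\pi^2$ on $[-\pi,\pi]$. Therefore
$$\mathbb E_{\theta,\theta'}\,e^{-k(1-|\rho|)/2}\le2\Big(\frac1{2\pi}\int_{\mathbb R}e^{-kt^2/(\pi^2r)}\,dt\Big)^r\le2\Big(\frac rk\Big)^{r/2}=\frac{2\epsilon}{8^r}\le\frac\epsilon4 .$$
So (15) is at most $\beta/2$, and hence $\Pr(\Theta\in L(V,A))\ge\beta/2$. Comparing with (14) gives $\beta\le6\eta$, which is (13). ∎

## V. Conclusion

The separation that Zhou, Tian and Liu found for the Gaussian mean holds for every polynomial statistic that uses all the samples. Its CMI is maximal, while for fixed degree its total ICIMI is nearly linear in the number of outputs and bounded independently of the sample size. We have not determined whether the factor $\ln d$ is needed. The best exponent of $D$ also remains open, and lies between $1/2$ and $3$.

## Appendix

*Proof of Lemma 2.* We first bound the volume of the image of $G$, by a critical point argument of the kind used in [14]. For $x\in\mathbb T^s$ and $\lambda\in\mathbb R^d$, let
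$$\psi(x)=\sum_{j=1}^s(\mu_j\cos x_j+\nu_j\sin x_j),\qquad E(x,\lambda)=\nabla\psi(x)-\nabla G(x)^\top\lambda\in\mathbb R^s.$$
The derivative of $E$ with respect to $(\mu,\nu)$ is surjective everywhere. By the parametric form of Sard's theorem, we can fix $(\mu,\nu)$ so that $0$ is a regular value of $E$. Then $\mathcal M=E^{-1}(0)$ is a smooth $d$-dimensional manifold.

Almost every $v\in G(\mathbb T^s)$ is a regular value of $G$. For such $v$, the function $\psi$ attains a maximum on the compact fiber $G^{-1}(v)$, and the maximizer has a Lagrange multiplier. So the map $(x,\lambda)\mapsto G(x)$ on $\mathcal M$ covers almost all of $G(\mathbb T^s)$. It pulls the volume form back to $\sum_{|\alpha|=d}M_\alpha\,dx_\alpha$, where the $M_\alpha$ are the minors of $\nabla G$. The area formula gives
$$\mathrm{vol}\,G(\mathbb T^s)\le\Lambda\sum_{|\alpha|=d}\int_{\mathcal M}|dx_\alpha|=\Lambda\sum_{|\alpha|=d}\int_{\mathbb T^d}\#\{(x,\lambda)\in\mathcal M:x_\alpha=t\}\,dt.$$

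Almost every $t$ is a regular value of $x_\alpha$ on $\mathcal M$. The points counted are then nondegenerate solutions of a square system. Its unknowns are $\lambda$ and the sines and cosines of the other $r$ angles. It consists of the $s$ equations $E=0$, of degree at most $2D+1\le3D$, and $r$ circle equations. By Bézout's inequality and $\binom sd\le2^s$,
$$\mathrm{vol}\,G(\mathbb T^s)\le(2\pi)^d\,2^{s+r}(3D)^s\Lambda.\tag{16}$$

For fixed $\theta$ and $v$, the equation $G(u,\theta)=v$ has at most $(4D)^d$ solutions with $M_G\ne0$. Using the area formula in $u$ and then Fubini's theorem, the probability in the lemma is at most
$$\frac{\mathbb E_\theta\int_{\mathbb T^d}|M_G(u,\theta)|\,\mathbf 1\{\theta\in L(G(u,\theta))\}\,du}{(2\pi)^d\,\tau\Lambda}\le\frac{(4D)^d\,\epsilon\ \mathrm{vol}\,G(\mathbb T^s)}{(2\pi)^d\,\tau\Lambda}.$$
Substituting (16) gives the claim. ∎

*Proof of Corollary 2.* Let $Q_{i,z}$ be the law of $(W,(B_j)_{j\ne i})$ given $Z_i=z$. Let $\delta_i(z,z')^2$ be the Jensen–Shannon divergence between $Q_{i,z}$ and $Q_{i,z'}$. Then $\delta_i$ satisfies the triangle inequality [19], and data processing gives $c_i\le\mathbb E\,\delta_i(Z_i^+,Z_i^-)^2$.

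Write $N_b=N(b,\sigma^2I_m)$, and let $e_i(b)$ be the mean of $\delta_i^2$ under $N_b\otimes N_b$. For fixed $B_{[n]}$, the learner is a $(d,D)$-learner in $X_{[n]}$. Its $i$-th ICIMI term, averaged over $B_{[n]}$, equals $\mathbb Ee_i(B_i)$. Theorem 3 therefore gives $\sum_i\mathbb Ee_i(B_i)\le C\kappa$.

For $b,b'$ in the support, the measure $\min(N_b,N_{b'})$ has mass at least $\gamma=2\Phi(-\Delta/2)$. Draw $Z''$ from its normalization, independently of $Z\sim N_b$ and $Z'\sim N_{b'}$. The law of $Z''$ is dominated by both $N_b/\gamma$ and $N_{b'}/\gamma$, so
$$\mathbb E\,\delta_i(Z,Z')^2\le2\mathbb E\,\delta_i(Z,Z'')^2+2\mathbb E\,\delta_i(Z'',Z')^2\le\frac2\gamma\big(e_i(b)+e_i(b')\big).$$
Average over $b,b'$ and sum over $i$. ∎

*Proof of Proposition 2.* We take $m=1$, except in part 2.

1) Let $a=1/(20k)$ and $b=\sqrt{2\ln(40k)}$. With probability at least $0.9$, all of $|Z_1|,\dots,|Z_k|$ lie in $[a,b]$.

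By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ is uniformly within $C/j$ of a polynomial of degree $j$. Apply it, after rescaling, to a ramp that rises from $1/6$ at $-a$ to $5/6$ at $a$. This gives a polynomial $\phi:[-b,b]\to[0,1]$ of degree at most $Cb/a$, with $\phi\le1/3$ on $[-b,-a]$ and $\phi\ge2/3$ on $[a,b]$. For $j=18(k+3)$, put
$$\chi(z)=\sum_{l>j/2}\binom jl\phi(z)^l(1-\phi(z))^{j-l}.$$
Its degree is at most $Ck^2\sqrt{\ln(2k)}$. By Hoeffding's inequality, $|\chi(z)-\mathbf 1\{z>0\}|\le2^{-k-3}$ for $a\le|z|\le b$. Rounding $\sum_{i\le k}2^i\chi(Z_i)$ to the nearest integer thus recovers all $k$ signs with probability at least $0.9$.

Given $Z_i^\pm$ and the true sign of $Z_i$, one can guess $R_i$ with error probability $1/4$. With the recovered sign, the error probability is at most $0.35$, and Fano's inequality gives $c_i\ge0.04$. Use one such polynomial for each of $d$ disjoint groups of $k$ samples.

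2) Take $m=d$, $W=\sum_iZ_i$ and $\ell(w,z)=\mathbf 1\{\langle w,z\rangle\le0\}$. The population loss is $1/2$. Conditioning on $Z_1$ gives
$$\mathrm{gen}=\mathbb E\,\Phi\big(\|Z_1\|/\sqrt{n-1}\big)-\tfrac12\ge C^{-1}\sqrt{d/n},$$
since $\|Z_1\|^2\ge d/2$ with probability bounded away from zero.

3) Let $W$ consist of the means of $d$ disjoint groups of $n/d$ samples. If $T$ contains a whole group, the information is infinite. Otherwise $T$ omits exactly one sample from each group, and the information is $\frac d2\ln\frac nd$.

4) Let $W_j=\sum_ii^{j-1}Z_i$ for $j\in[d]$. If $|T^c|<d$, the polynomial $P(x)=\prod_{i\notin T}(x-i)$ has degree less than $d$. So $W$ determines $\sum_{i\in T}P(i)Z_i$, in which every coefficient is nonzero. As in Proposition 1, this sum and $Z_T^\pm$ determine $R_T$ almost surely. ∎
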